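# Staggered Halving Versus Equal-Weight Assignment in Multilevel Importance Splitting: An Asymptotically Minimax Splitting Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel splitting estimates a small reach probability by moving $N$ particles through prescribed levels and copying those that succeed. This paper determines how small the worst-case variance can be made by the choice of the copying method. Variance is measured relative to the mutation variance, the part that would remain if equal-weight copying added no noise. As $N\to\infty$, fixed assignment splitting has worst-case ratio 2, and no equal-weight method that ignores the particle states does better. We give a deterministic method that starts from logarithmically staggered weights and always halves the heaviest particle. Its ratio tends to $\kappa=1/(2\ln^2 2)\approx1.0407$ in every model, with an explicit error bound. Conversely, consider any unbiased method that works level by level with at most $N$ particles and knows the model only through these particles. Over the models that reach the last intermediate level with probability at least $p$, its worst-case ratio is at least $\kappa/(1+0.115/\ln(1/p))$. Hence $\kappa$ is the minimax ratio as $N\to\infty$ and then $p\to0$.

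**Keywords** Multilevel importance splitting · Interacting particles · Reach probability · Minimax variance · Weighted particles

## 1 Introduction

In safety verification, the probability that a stochastic process reaches an unsafe set is often too small for straightforward Monte Carlo (MC) simulation. Multilevel splitting surrounds the unsafe set by nested sets and simulates particles from one set to the next. In the Interacting Particle System (IPS) of Cérou et al. (2006), copies of the successful particles replace the failed ones, so that $N$ particles start from every level.

Which particles should be copied is a long-standing design question (Garvels 2000; L'Ecuyer et al. 2007). Ma and Blom (2022) study multinomial resampling (MR), multinomial splitting (MS), residual multinomial splitting (RMS) and fixed assignment splitting (FAS). They derive the conditional variances over one level and find that FAS is the best of the four. This leaves open how far FAS is from the best of all splitting methods.

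The four methods keep the weights equal, and pay for this with random copy numbers. The price can be high. For last particle Adaptive Multilevel Splitting (AMS), the bound of Cérou et al. (2019) allows an asymptotic variance of nearly twice that of straightforward MC. The copying noise can be reduced by sorting or binning the states (Gerber et al. 2019; Webber 2019; Webber et al. 2020), which relies on knowing which states have similar prospects.

The objective of this paper is to find the best worst-case performance without such knowledge. The yardstick is the mutation variance $\sigma_*^2/N$, which the equal-weight methods have in common (cf. Webber 2019, Proposition 3.2). For levels that are fixed in advance, we prove three results about the ratio $N\operatorname{Var}\{\bar\gamma\}/\sigma_*^2$, where $\bar\gamma$ is the estimate.

1. Among equal-weight methods that ignore the states, the best worst-case ratio as $N\to\infty$ is 2. FAS attains it (Theorem 2).
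2. Under staggered halving splitting (SHS), which also ignores the states, the ratio tends in every model to
$$\kappa\triangleq\frac1{2\ln^22}=1.04068\ldots$$
At every $N$, the variance is at most $\kappa$ times that of $N$ straightforward MC runs (Theorem 1).
3. No unbiased level-by-level method with at most $N$ particles per level, and without prior knowledge of the model, has a worst-case ratio below $\kappa$. The method may inspect the states and the genealogy, discard particles and use a nonlinear estimate (Theorems 3 and 4).

Several ingredients have earlier sources. Splitting heavy particles is standard in weighted ensemble (Huber and Kim 1996) and in pruning and enrichment (Grassberger 1997). Yallup (2026) replaces a failed particle by halving a survivor drawn at random by weight, and resamples from time to time. Our initial weights are the gap lengths of the logarithmic sequence of de Bruijn and Erdős (1949). The constant $\kappa$ occurs in the rate-error trade-off for asymptotically scale-invariant multi-resolution quantizers (Li 2020, Corollary 11). Proposition 6 below is related to that bound, but assumes neither scale invariance nor additive cell sizes. The contributions here are the combination of halving and staggering in an IPS, its variance analysis, and the lower bounds for splitting methods.

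Section 2 defines the models and the classes of methods. Section 3 characterizes their variances. Section 4 proves the comparison theorems. Section 5 gives an example, and Section 6 concludes.

## 2 IPS based Reach Probability Estimation

### 2.1 Reach Probability and Levels

Let $\{x_t\}$ be a pathwise continuous diffusion in $\mathbb R^d$, and let $D=D_m\subset\dots\subset D_1$ be closed sets with first hitting times $\tau_k$. We estimate $\gamma=P(\tau_m<T)$ for a given $T\le\infty$, and assume $0<\gamma<1$.

Put $\xi_k=(\tau_k,x_{\tau_k})$ if $\tau_k<T$, and $\xi_k=\partial$ otherwise. Let $\xi_0$ be a fixed dummy state, so that drawing $x_0$ is part of the first transition. Then $\xi_0,\dots,\xi_m$ is a Markov sequence with absorbing state $\partial$. We call it a *model*. Our upper bounds use only this Markov property. Define
$$p_k\triangleq P(\xi_k\ne\partial),\qquad \gamma_k\triangleq \frac{p_k}{p_{k-1}},\qquad h_{j,l}(\xi)\triangleq P(\xi_l\neq\partial\mid\xi_j=\xi),\qquad h_j\triangleq h_{j,m}.$$
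All functions of the state are taken to vanish at $\partial$.

### 2.2 Mutation Variance

Let $v_k(\xi)\triangleq\operatorname{Var}\{h_k(\xi_k)\mid\xi_{k-1}=\xi\}$, and define
$$\sigma_*^2\triangleq\sum_{k=1}^mp_{k-1}\,\mathbb E\{v_k(\xi_{k-1})\}.\tag{1}$$
Because $\{h_k(\xi_k)\}$ is a martingale, the expectations in (1) add up to $\gamma(1-\gamma)$. Hence $0<\sigma_*^2\le\gamma(1-\gamma)$.

With $V_k\triangleq\operatorname{Var}\{h_k(\xi_k)\mid\xi_k\ne\partial\}$ we have $\mathbb E\{h_k(\xi_k)^2\}=p_kV_k+\gamma^2/p_k$. Summation by parts therefore gives
$$\sigma_*^2=\gamma^2\sum_{k=1}^m\Big(\frac1{\gamma_k}-1\Big)+\sum_{k=1}^{m-1}(p_{k-1}-p_k)\,p_kV_k.\tag{2}$$

### 2.3 Classes of IPS

An *IPS with effort $N$* runs cycles $k=1,\dots,m$. In cycle $k$, at most $N$ particles are mutated independently according to the $k$-th transition of the model. The $S_k$ particles that avoid $\partial$ are successful. The particles of cycle 1, called roots, start from $\xi_0$. Those of cycle $k+1$ are copies of successful particles of cycle $k$. Making these copies is the splitting step at level $k$.

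The copy numbers and the estimate $\bar\gamma$ are measurable functions of an independent random seed and of the record available at the time. The record consists of the genealogy, the successes and failures, and the particle states. The IPS is *blind* if the states are left out of the record.

In a *weighted IPS*, the particles carry nonnegative weights, which are also functions of seed and record. The root weights add up to 1, and a successful particle keeps its weight during mutation. Given everything simulated before a splitting step, the expected total weight of the copies of each successful particle equals the weight of that particle. Let $Z_k$ be the total weight of the successful particles of cycle $k$, with $Z_0=1$. Then $\mathbb E\{Z_k\}=p_k$, and the estimate is $\bar\gamma=Z_m$. We write $(\xi_k^i,w_k^i)$ for the states and weights after splitting at level $k$, with $k=0$ for the roots.

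An *equal-weight IPS* is a weighted IPS that, until extinction, starts each cycle $k+1$ with $N$ particles of weight $Z_k/N$. Each successful particle then has $N/S_k$ copies on average, and $\bar\gamma=\prod_k\bar\gamma_k$ with $\bar\gamma_k=S_k/N$.

The four classical methods are blind equal-weight IPS:

- MR draws all $N$ copies with replacement.
- MS copies each successful particle once and draws the rest with replacement.
- RMS copies each of them $\lfloor N/S_k\rfloor$ times and draws the rest with replacement.
- FAS copies each of them $\lfloor N/S_k\rfloor$ times and draws the rest without replacement.

## 3 Variance Characterizations

The proofs for this section are in Appendix A. We start from the standard martingale decomposition (Del Moral 2004; Webber 2019). Let $\mathcal F_k$ be generated by everything simulated before the splitting step at level $k$.

**Proposition 1:** *A weighted IPS with bounded weights satisfies*
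$$\operatorname{Var}\{\bar\gamma\}=\sum_{k=0}^{m-1}\mathbb E\Big\{\sum_i(w_k^i)^2v_{k+1}(\xi_k^i)\Big\}+\sum_{k=1}^{m-1}\mathbb E\Big\{\operatorname{Var}\Big\{\sum_iw_k^ih_k(\xi_k^i)\,\Big|\,\mathcal F_k\Big\}\Big\}.\tag{3}$$

### 3.1 IPS Using Equal Weights

**Proposition 2:** *Fix a model and let $N\to\infty$. For any equal-weight IPS such that $Z_k\to p_k$ in probability for all $k$, $N$ times the first sum in (3) tends to $\sigma_*^2$. Under MR, MS and FAS,*
$$N\operatorname{Var}\{\bar\gamma\}\to\sigma_*^2+\sum_{k=1}^{m-1}\beta_k\,p_k^2V_k,\tag{4}$$
*with $\beta_k=1$, $\beta_k=1-\gamma_k$ and $\beta_k=\gamma_k\theta_k(1-\theta_k)$ respectively, where $\theta_k$ is the fractional part of $1/\gamma_k$. Under RMS, all limit points lie between the limits for FAS and MS.*

Thus $\sigma_*^2$ is an asymptotic lower bound for every consistent equal-weight IPS, even one that knows the functions $h_k$.

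### 3.2 IPS Using Staggered Halving Splitting

**Algorithm 1. IPS using SHS**

0. *Initiation.* Give root $r=1,\dots,N$ the weight
$$\omega_r\triangleq\log_2\frac{N+r}{N+r-1},\tag{5}$$
and set $k=1$.
1. *Mutation.* Simulate all particles independently towards level $k$.
2. *Selection.* Delete the failed particles. If none is left or $k=m$, return the total remaining weight.
3. *Splitting.* While there are fewer than $N$ particles, replace a heaviest particle by two copies with half its weight each. Break ties by index.
4. Set $k:=k+1$ and go to step 1.

The weights (5) add up to 1, decrease in $r$, and satisfy $\omega_1\le2\omega_N$. Deleting particles and halving a heaviest one both keep the ratio of the largest to the smallest weight at most 2. Hence
$$\max_iw_k^i\le2\min_iw_k^i\le 2Z_k/N.\tag{6}$$
In particular, step 3 can be run on a sorted queue, by removing the first particle and appending its two halves.

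Under SHS the second sum in (3) vanishes. For bounded $f$, let $Z_k^r(f)$ be the weighted sum of $f$ over the descendants of root $r$ that reach level $k$, and let $Z_k^r$ be their total weight. Halving changes neither quantity.

**Proposition 3:** *Under SHS, for every model and every $N$:*

*(a) The variables $Z_k^1(f),\dots,Z_k^N(f)$ are uncorrelated, with means $\omega_r\mathbb E\{f(\xi_k)\}$.*

*(b) For convex $\varphi$, $\mathbb E\{\varphi(\bar\gamma)\}\le\mathbb E\{\varphi(\sum_r\omega_r\chi_r)\}$, where the $\chi_r$ are independent Bernoulli$(\gamma)$ variables.*

By (a), for $N\ge2$ a single run gives the unbiased variance estimate
$$\bar\gamma^2-\frac{\bar\gamma^2-\sum_r(Z_m^r)^2}{1-\sum_r\omega_r^2}.$$
This parallels the estimate of Lee and Whiteley (2018) for MR.

The purpose of (5) is to keep the spread of the weights the same at all levels. For $t>0$, let $a_r(t)$ be the unique number of the form $2^j\omega_r$, $j\in\mathbb Z$, in $(t/2,t]$. Put $a_r(t)=0$ for $t\le0$. Each $a_r$ is nondecreasing.

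**Proposition 4:** *For every $t>0$, the two numbers*
$$\frac{2\ln2}{t}\sum_r\omega_ra_r(t)\qquad\text{and}\qquad t\ln2\sum_r\frac{\omega_r}{a_r(t)}$$
*lie in $[e^{-2/N},e^{2/N}]$.*

The accuracy of the next theorem is governed by
$$C\triangleq\max_{0\le j\le l\le m-1}\ \sup_\xi\frac{p_j\,h_{j,l}(\xi)}{p_l},\qquad L\triangleq1+\sum_{j=1}^{m-1}(\gamma_j^{-2}-1),\qquad\eta\triangleq\frac{C^2L}N,\tag{7}$$
where $\xi$ ranges over the states at level $j$. In every model, $1\le C\le1/p_{m-1}$ and $1\le L\le1/p_{m-1}^2$.

**Theorem 1:** *Under SHS, $\bar\gamma$ is unbiased, and the following hold in every model.*

*(a) For every $N$, $\operatorname{Var}\{\bar\gamma\}\le\kappa\,\gamma(1-\gamma)/N$.*

*(b) If $\eta\le1/100$, then*
$$\left|\frac{N\operatorname{Var}\{\bar\gamma\}}{\kappa\,\sigma_*^2}-1\right|\le7\sqrt\eta.\tag{8}$$

*(c) As $N\to\infty$, $\sqrt N(\bar\gamma-\gamma)$ converges in distribution to $\mathcal N(0,\kappa\sigma_*^2)$.*

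If $\gamma_j\ge1/2$ for all $j<m$, then $L\le1+3\log_2(1/p_{m-1})$. In that case (8) needs $N$ only of order $C^2(1+\ln(1/\gamma))$, however many levels there are.

**Remark.** For a continuum of levels, and under their regularity assumptions, Cérou et al. (2019, Corollary 2.8) show that AMS has asymptotic variance $-\gamma^2\ln\gamma+2I$, with $I=-\int V_tp_t\,dp_t$. When $p_t$ is continuous, (2) is a Riemann–Stieltjes sum for $-\gamma^2\ln\gamma+I$. On a fine grid of levels, SHS thus replaces the coefficients $(1,2)$ by approximately $(\kappa,\kappa)$.

### 3.3 IPS Using an Arbitrary Splitting Method

The lower bounds use the following *test models*. Fix $m\ge2$, $q\in(0,1)$ and $\alpha_1,\dots,\alpha_m\in[0,1)$, not all zero. Put
$$p=q^{m-1},\qquad n_s\triangleq Nq^{m-s}.$$
Let $U_0,\dots,U_m$ be independent and uniform on $(0,1)$. The first transition draws $U_0$ and $U_1$, and the $k$-th draws $U_k$. The state at level $k$ is $(U_0,\dots,U_k)$. Step $s$ is *marked* if $U_s\le\alpha_s$.

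- Level $k\le m-1$ is reached if and only if $U_0\le q^k$.
- Level $m$ is reached if and only if $U_0\le p$ and some step is marked.

These are diffusion models. Take as coordinates the time, the constant $U_0$, and the integrals $\int_0^tb_k(u)\,dB_u^k$. Here the $B^k$ are independent Brownian motions, and $b_k$ is smooth, supported in $(k-1,k)$, with $\int b_k^2=1$. Let $U_k$ be the normal distribution function of the $k$-th integral, and let $T=m+1$. Define $D_k$ by $t\ge k$ together with the condition for level $k$.

Consider the particles mutated in cycle $m$. Let $\mathcal P_s$ be their partition according to their ancestor among the particles mutated in cycle $s$. Then $\mathcal P_{s+1}$ refines $\mathcal P_s$. In a weighted IPS, $W(F)$ denotes the total weight of a block $F$ at the start of cycle $m$.

**Proposition 5:** *In a test model,*
$$\sigma_*^2\le p\sum_sq^{s-1}\alpha_s+p\Big(\sum_s\alpha_s\Big)^2.\tag{9}$$
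*Every blind IPS with effort $N$ satisfies $\mathbb E\{|\mathcal P_s|\}\le n_s$. If it is also weighted, then*
$$\operatorname{Var}\{\bar\gamma\}\ge c_\alpha^2\sum_s\alpha_s\,\mathbb E\Big\{\sum_{F\in\mathcal P_s}W(F)^2\Big\},\qquad c_\alpha\triangleq\prod_s(1-\alpha_s).\tag{10}$$

To make (10) small, every $\mathcal P_s$ should have blocks of equal weight. Nested partitions with slowly growing numbers of blocks cannot achieve this. The next proposition quantifies the obstruction. Define $\mu\triangleq3-2/\ln2=0.1146\ldots$ and
$$\kappa_{m,q}\triangleq\kappa\,\frac{q\ln^2q}{(1-q)^2}\Big(1+\frac{\mu q}{m(1-q)}\Big)^{-1}.\tag{11}$$

**Proposition 6:** *Let $\mathcal P_1,\dots,\mathcal P_m$ be random partitions of a random set of at most $N$ elements, each refining the previous one. Let $w$ be a random real function on the subsets, not necessarily additive. Suppose that $\mathbb E\{|\mathcal P_s|\}\le n_s$ and $\mathbb E\{\sum_{F\in\mathcal P_s}w(F)\}=1$ for all $s$. Then*
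$$\frac1m\sum_{s=1}^mn_s\,\mathbb E\Big\{\sum_{F\in\mathcal P_s}w(F)^2\Big\}\ge\kappa_{m,q}.\tag{12}$$

## 4 Comparison of Variances

We treat three successively larger classes: blind equal-weight IPS, blind weighted IPS, and all unbiased IPS. For $0<p<1$ put
$$\kappa(p)\triangleq\frac{\kappa}{1+\mu/\ln(1/p)}.$$
This is the limit of $\kappa_{m,q}$ as $m\to\infty$ with $q^{m-1}=p$.

**Theorem 2:** *Under MS, RMS and FAS, $\limsup_{N\to\infty}N\operatorname{Var}\{\bar\gamma\}\le2\sigma_*^2$ in every model. For every $\epsilon\in(0,1)$ there is a model in which every sequence of blind equal-weight IPS satisfies*
$$\liminf_{N\to\infty}N\operatorname{Var}\{\bar\gamma\}\ge(2-\epsilon)\gamma\ge(2-\epsilon)\sigma_*^2.$$

**Theorem 3:** *For all $p\in(0,1)$ and $\epsilon>0$ there is a model with $p_{m-1}=p$ in which, for every $N$, every blind weighted IPS with effort $N$ satisfies*
$$N\operatorname{Var}\{\bar\gamma\}\ge(\kappa(p)-\epsilon)\,\sigma_*^2.$$

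Let $\mathcal M(p)$ be the class of models, with any number of levels, for which $p_{m-1}\ge p$. Define
$$\rho_N(p)\triangleq\inf_{\text{IPS}}\ \sup_{\mathcal M(p)}\frac{N\operatorname{Var}\{\bar\gamma\}}{\sigma_*^2}.$$
The infimum is over all IPS with effort $N$ that are unbiased on $\mathcal M(p)$, whether or not they are blind or weighted. Such an IPS may depend on $N$, $p$ and $m$, but otherwise knows the model only through its record.

**Theorem 4:** *For every $N$ and $p\in(0,1)$, $\rho_N(p)\ge\kappa(p)$. If $N\ge100/p^4$, then SHS has ratio at most $\kappa\,(1+7/(p^2\sqrt N))$ throughout $\mathcal M(p)$. Consequently,*
$$\lim_{p\to0}\liminf_{N\to\infty}\rho_N(p)=\lim_{p\to0}\limsup_{N\to\infty}\rho_N(p)=\frac1{2\ln^22}.$$

In Theorems 2 and 3 the IPS may be designed for the model. In Theorem 4 the unfavourable model may depend on the IPS and on $N$. So Theorem 4 does not exclude that sorting the states does better in a fixed model as $N\to\infty$.

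**Proof of Theorem 2:** For MS and FAS we have $\beta_k\le1-\gamma_k$, so $\beta_kp_k\le p_{k-1}-p_k$. The upper bound now follows from (2) and Proposition 2.

For the lower bound, take the test model with $q>1/2$, $\alpha_1=\alpha$ and all other $\alpha_s=0$. Then $\gamma=\alpha p$. Call the descendants of a root a family. Let $\tilde\Sigma_k$ and $\Sigma_k$ be the sums of the squared family weights before and after splitting at level $k$. Put $y_k=Nq^{-k}\mathbb E\{\Sigma_k\}$, so that $y_0=1$. By (10),
$$N\operatorname{Var}\{\bar\gamma\}\ge(1-\alpha)^2\gamma\,y_{m-1}.\tag{13}$$

Given the seed and the blind record before cycle $k\le m-1$, the families survive as wholes, independently and with probability $q$. Hence
$$\mathbb E\{\tilde\Sigma_k\}=q\,\mathbb E\{\Sigma_{k-1}\},\qquad\mathbb E\{(Z_k-qZ_{k-1})^2\}=q(1-q)\,\mathbb E\{\Sigma_{k-1}\}.\tag{14}$$

Suppose $S_k>0$. Let family $r$ have $\nu_r$ successful members, which receive $\nu_r'$ copies in total. The integer $\nu_r'-\nu_r$ has conditional mean $x_r=\nu_r(1-\bar\gamma_k)/\bar\gamma_k$. Since $j^2\ge j$ for integers $j$, its conditional variance is at least $x_r-x_r^2$. Therefore
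$$\mathbb E\{\Sigma_k\mid\mathcal F_k\}-\tilde\Sigma_k=\frac{Z_k^2}{N^2}\sum_r\operatorname{Var}\{\nu_r'\mid\mathcal F_k\}\ge\max\Big\{0,\ \frac{Z_k^2(1-\bar\gamma_k)}N-(1-\bar\gamma_k)^2\tilde\Sigma_k\Big\}.\tag{15}$$
In particular, $y_k$ is nondecreasing in $k$.

Pass to a subsequence along which $y_{m-1}$ tends to its limit inferior, which we may assume finite. By (14), $Z_k\to q^k$ and $\bar\gamma_k\to q$ in probability for $1\le k\le m-1$. Use the second bound in (15) on the event $\{1-\bar\gamma_k\le2(1-q)\}$, and the bound 0 elsewhere. This gives
$$y_k\ge\big(1-4(1-q)^2\big)y_{k-1}+q^k(1-q)-o(1).$$
Iteration yields
$$\liminf_{N\to\infty} y_{m-1}\ge\big(1-4(1-q)^2\big)^{m-1}(1+q-q^m).$$
With $1-q=m^{-2/3}$, the right-hand side tends to 2 as $m\to\infty$. Choose $m$ large and $\alpha$ small in (13). **Q.E.D.**

**Proof of Theorem 3:** Choose $m$ and $q=p^{1/(m-1)}$ such that $\kappa_{m,q}>\kappa(p)-\epsilon$. Take $\alpha_s=\alpha q^{m-s}$. The expected total weight at the start of cycle $m$ is $p$, so Proposition 6 applies to $w=W/p$. From (10), (12) and (9),
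$$N\operatorname{Var}\{\bar\gamma\}\ge c_\alpha^2\,m\alpha p^2\kappa_{m,q},\qquad\sigma_*^2\le m\alpha p^2\,(1+m\alpha/p).$$
Neither bound depends on $N$ or on the IPS, and $c_\alpha\to1$ as $\alpha\to0$. Choose $\alpha$ small. **Q.E.D.**

**Proof of Theorem 4:** On $\mathcal M(p)$ we have $\eta\le1/(Np^4)$, so the upper bound follows from (8).

For the lower bound, take an unbiased IPS with worst-case ratio $\rho<\infty$. Fix $m\ge2$ and $q=p^{1/(m-1)}$. Let $\mathsf T(s,\alpha)$ be the test model in which only $\alpha_s=\alpha$ is nonzero. By (9), in this model
$$\mathbb E\{\bar\gamma\}=\alpha p,\qquad\mathbb E\{\bar\gamma^2\}\le\frac{\rho\,p}N\,(q^{s-1}\alpha+\alpha^2)+\alpha^2p^2.\tag{16}$$

*Step 1: reduction to a blind IPS.* For $J\in\mathbb N$ and $\zeta\in[0,1)^J$, put
$$\psi_\zeta(u)=(Ju+\zeta_{\lceil Ju\rceil})\bmod1.$$
This map preserves the uniform law. Modify $\mathsf T(s,\alpha)$ by keeping the states $(U_0,\dots,U_k)$, but applying the level conditions to $\psi_\zeta(U_0)$ and $\psi_{\zeta'}(U_s)$. Closing the resulting sets changes only null events. The modified model has the same $p_k$ and $\sigma_*^2$. Hence (16) holds for all $\zeta,\zeta'$, and also when these are drawn independently and uniformly.

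Draw in advance $N$ values of each $U_k$, one for each particle index. Outside an event of probability at most $N^2/J$, the values of $\lceil JU_0\rceil$ are distinct, and so are those of $\lceil JU_s\rceil$. In that case, given all the $U$'s, the $2N$ transformed values are independent and uniform.

Thus, as $J\to\infty$, the experiment converges in total variation to one in which the transformed values are replaced by fresh uniform variables. The estimate is a fixed measurable function of the $U$'s, these values and the seed. Its second moments are bounded, so its mean passes to the limit. The bound on its second moment passes to the limit by truncation.

In the limit experiment the observed $U$'s are independent of the variables that decide success, so they can be regarded as part of the seed. This defines a single blind IPS that satisfies (16) in every $\mathsf T(s,\alpha)$.

*Step 2: expansion in $\alpha$.* For this blind IPS, let $\mathcal H$ be generated by the seed and by the values $U_0$ that decide the success of the roots' descendants. The partitions $\mathcal P_s$ are $\mathcal H$-measurable. So is the value $G(F)$ that the IPS returns if $F$ is the set of successful particles in cycle $m$. Their joint law does not depend on $(s,\alpha)$.

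Given $\mathcal H$, the successful set in $\mathsf T(s,\alpha)$ is a union of blocks of $\mathcal P_s$, each included independently with probability $\alpha$. At $\alpha=1/2$ each union has probability at least $2^{-N}$. So by (16) the sum of $G^2$ over all these unions is integrable. Both moments in (16) are therefore polynomials in $\alpha$.

Comparing constant terms in (16) gives $G(\emptyset)=0$ almost surely. Comparing linear terms then gives
$$\mathbb E\Big\{\sum_{F\in\mathcal P_s}G(F)\Big\}=p,\qquad\mathbb E\Big\{\sum_{F\in\mathcal P_s}G(F)^2\Big\}\le\frac{\rho\,p\,q^{s-1}}N=\frac{\rho\,p^2}{n_s}.$$
Propositions 5 and 6, with $w=G/p$, show that $\rho\ge\kappa_{m,q}$. Let $m\to\infty$. **Q.E.D.**

## 5 Analytical Example

### 5.1 Brownian Motion with a Latent Fault

A Brownian motion starts at 1 and is absorbed at 0, and $T=\infty$. Independently, a fault is present from the start with probability $\alpha$. The unsafe event is that the motion reaches $q^{-n}$ and the fault is present. Levels $1,\dots,n$ are the heights $q^{-k}$, and level $m=n+1$ adds the requirement of the fault.

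Here $\gamma=\alpha q^n$ and $C=1$. For $1\le k\le n$ we have $\gamma_k=q$ and $p_k^2V_k=\gamma^2(1-\alpha)/\alpha$. By (2),
$$\sigma_*^2/\gamma^2=\big(1-\alpha+n(1/q-1)\big)/\alpha.$$

### 5.2 Results

Table 1 evaluates (4) and (8). Within each row, all four methods have the same expected cost of simulating trajectories.

**Table 1** Limits of $N\operatorname{Var}\{\bar\gamma\}/\gamma^2$ for $\alpha=0.1$ and $\gamma=10^{-10}$, computed from the formulas

| $n$ | $q$ | $\sigma_*^2/\gamma^2$ | MR | MS | FAS | SHS |
|---|---|---|---|---|---|---|
| 9 | 0.100 | 819 | 900 | 892 | 819 | 852 |
| 30 | 0.501 | 308 | 578 | 442 | 308 | 320 |
| 90 | 0.794 | 242 | 1052 | 409 | 365 | 252 |
| 900 | 0.977 | 219 | 8319 | 403 | 399 | 228 |

When $1/q$ is close to an integer, FAS adds almost no noise and is about 4% better than SHS. For the finer levels in the table, the variance of FAS rises again, while that of SHS keeps following $\sigma_*^2$.

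## 6 Conclusion

For prescribed levels, this paper has determined the best asymptotic worst-case variance of an IPS relative to the mutation variance. Among blind equal-weight methods the optimal ratio is 2, and FAS attains it. Among all unbiased level-by-level methods without prior knowledge of the model, the optimal ratio in the rare event limit is $1/(2\ln^22)$, and SHS attains it.

This optimality concerns the worst case. In a particular model a consistent equal-weight method can be better, but asymptotically by a factor of at most $\kappa$. Adaptively chosen levels and methods that exploit knowledge of the functions $h_k$ lie outside the minimax statement.

## Appendix A. Variance derivations

### Proof of Proposition 1

Take the weighted sum of $h_k$ over the particles after each mutation step and after each splitting step. These sums form a bounded martingale that starts at $\gamma$ and ends at $\bar\gamma$. Its increments are orthogonal. By conditional independence, the mutation increments give the first sum in (3). The splitting increments give the second. **Q.E.D.**

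### Proof of Proposition 2

With equal weights, $N$ times the $k$-th term of the first sum in (3) is $\mathbb E\{Z_k\sum_iw_k^iv_{k+1}(\xi_k^i)\}$. Both factors lie in $[0,1]$, and the second has mean $\mathbb E\{v_{k+1}(\xi_k)\}$. This proves the first claim.

Let $K^i$ be the copy numbers of the successful states $\tilde\xi^i$ at level $k$, and let $R=N\bmod S_k$. Let $\bar V$ be the empirical variance of a bounded $f$ over these states, with divisor $S_k$. The multinomial and hypergeometric covariances of the $K^i$ (Ma and Blom 2022, proofs of Propositions 2–5) give, for $S_k\ge2$,
$$\operatorname{Var}\Big\{\frac1N\sum_iK^if(\tilde\xi^i)\,\Big|\,\mathcal F_k\Big\}=\frac{\bar\beta\,\bar V}N,\qquad\bar\beta=1,\quad1-\frac{S_k}N,\quad\frac RN,\quad\frac{R(S_k-R)}{N(S_k-1)},$$
for MR, MS, RMS and FAS respectively. These four values are nonincreasing in the order listed. For $S_k\le1$ splitting adds no variance.

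Apply the martingale argument of Proposition 1 with $\mathbb E\{f(\xi_k)\mid\xi_j=\cdot\,\}$ in place of $h_j$. It shows that the weighted sum of $f$ at level $k$ has mean $\mathbb E\{f(\xi_k)\}$ and variance $O(1/N)$. Hence $Z_k\to p_k$, $S_k/N\to\gamma_k$ and, for $f=h_k$, $\bar V\to V_k$ in probability.

For MR, MS and FAS it follows that $\bar\beta\to\beta_k$. For FAS this uses that $\theta_k(1-\theta_k)$ is a continuous function of $\gamma_k$. Finally, $N$ times the $k$-th splitting term in (3) equals $\mathbb E\{Z_k^2\bar\beta\bar V\}$. Bounded convergence gives (4), and the ordering of the $\bar\beta$ gives the claim for RMS. **Q.E.D.**

### Proof of Proposition 3

(a) Let $f_j=\mathbb E\{f(\xi_k)\mid\xi_j=\cdot\,\}$. For each $r$, the sequence $Z_j^r(f_j)$, $0\le j\le k$, is a martingale that starts at $\omega_r\mathbb E\{f(\xi_k)\}$. It changes only during mutation. Given the past, the increments for different roots are independent. Hence the product of two of these martingales is a martingale.

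(b) To a configuration at level $k$ assign the value $\mathbb E\{\varphi(\sum_iw^i\chi^i)\}$, where the $\chi^i$ are independent Bernoulli$(h_k(\xi^i))$ variables. Mutation preserves the expectation of this value. Halving replaces a term $w\chi$ by $w(\chi+\chi')/2$, with $\chi'$ an independent copy of $\chi$. By convexity this does not increase the value. The initial value is $\mathbb E\{\varphi(\sum_r\omega_r\chi_r)\}$, and the final value is $\varphi(\bar\gamma)$. **Q.E.D.**

### Proof of Proposition 4

Let $a(w,t)$ be the number of the form $2^jw$ in $(t/2,t]$. It is nondecreasing in $t$, and $a(cw,ct)=c\,a(w,t)$.

Let $X$ have density $1/(x\ln2)$ on $(N,2N]$. Put $I=\lceil X\rceil-N$ and $X'=1/(X\ln2)$. Then $P(I=r)=\omega_r$. Both $\omega_I\ln2$ and $1/X$ lie between $1/(N+I)$ and $1/(N+I-1)$. So $\omega_I/X'\in[e^{-1/N},e^{1/N}]$, and therefore
$$e^{-1/N}a(X',te^{-1/N})\le a_I(t)\le e^{1/N}a(X',te^{1/N}).$$

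The variable $\log_2X'$ is uniform on an interval of length 1. Hence $a(X',t)$ has the law of $t\,2^{-U}$, with $U$ uniform on $(0,1)$. Both claims follow from $\mathbb E\{2^{-U}\}=1/(2\ln2)$ and $\mathbb E\{2^U\}=1/\ln2$. **Q.E.D.**

### Proof of Theorem 1

Unbiasedness follows from Proposition 3(a). Part (a) follows from Proposition 3(b), because the Cauchy–Schwarz inequality gives
$$\sum_r\omega_r^2\le\int_N^{2N}(x\ln2)^{-2}dx=\kappa/N.$$
Part (b) is proved in Steps 1 to 3, and part (c) in Step 4.

*Step 1: a tagged particle.* We use a spine construction in the spirit of Lyons et al. (1995). Tag a root $I$, with $P(I=r)=\omega_r$. Independently draw a trajectory $(\xi_j^*)$ of the model, which the tagged particle follows. When this particle is halved, pass the tag to either half with probability $1/2$.

If the tag is ignored, this is Algorithm 1. By induction over the steps, given the history without the tag, each current particle carries the tag with probability equal to its weight. Let $w_k^*$ be the tagged weight after splitting at level $k$, or 0 if $\xi_k^*=\partial$. Then (3) becomes
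$$\operatorname{Var}\{\bar\gamma\}=\sum_{k=0}^{m-1}\mathbb E\{w_k^*\,v_{k+1}(\xi_k^*)\}.\tag{17}$$

Fix $k\le m-1$. Let $P^*$, $\mathbb E^*$ and the $L^2$ norm $\|\cdot\|$ refer to conditioning on $I$ and on $\xi_1^*,\dots,\xi_k^*$, with $\xi_k^*\neq\partial$. Under $P^*$, the untagged particles still mutate independently according to the model.

*Step 2: concentration.* We show that, for constants $|f_r|\le1$ and $0\le l\le k$,
$$\Big\|\sum_rf_r(Z_l^r-p_l\omega_r)\Big\|\le2p_l\sqrt\eta.\tag{18}$$
This is trivial for $l=0$. Assume it for all $j<l$. Taking $f_r=1$ gives $\|Z_j\|\le1.2\,p_j$. With $Q_j=\sum_i(w_j^i)^2$, (6) then yields
$$\|w_j^*\|\le2.4\,p_j/N,\qquad\mathbb E^*\{Q_j\}\le2\,(1.2\,p_j)^2/N\qquad(j<l).\tag{19}$$

Write $g_j=h_{j,l}$, so that $0\le g_j\le Cp_l/p_j$. Let $r(i)$ be the root of particle $i$. Follow the sum of $f_{r(i)}w^ig_j(\xi^i)$ over the untagged particles. During mutation it changes by martingale increments, whose total over cycles $1,\dots,l$ we call $M$. During splitting at level $j$ it changes by $f_I(w_{j-1}^*-w_j^*)g_j(\xi_j^*)$. Adding the tagged particle at level $l$ gives
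$$\sum_rf_r(Z_l^r-p_l\omega_r)=M+f_I(A-p_lw_0^*),\qquad A=\sum_{j=1}^{l-1}(w_{j-1}^*-w_j^*)g_j(\xi_j^*)+w_{l-1}^*.\tag{20}$$

The weights $w_j^*$ are nonincreasing. By summation by parts, both $A$ and $p_lw_0^*$ lie between 0 and
$$Cp_l\Big[w_0^*+\sum_{j=1}^l\frac{w_{j-1}^*}{p_{j-1}}(\gamma_j^{-1}-1)\Big].$$
So (19) gives $\|A-p_lw_0^*\|\le2.4\,Cp_lL/N\le2.4\,p_l\eta$.

To bound $M$, let $\tilde H_j$ and $H_j$ be the sums of $(w^i)^2g_j(\xi^i)^2$ over the untagged particles before and after splitting at level $j$. Conditional independence gives
$$\mathbb E^*\{M^2\}\le\sum_{j=1}^l\mathbb E^*\{\tilde H_j-H_{j-1}\}\le\mathbb E^*\Big\{\sum_{j=1}^{l-1}(\tilde H_j-H_j)+\tilde H_l\Big\}.$$

Halving an untagged particle of weight $w$ lowers $H$ by $w^2g_j^2/2$ and lowers $Q$ by $w^2/2$. Halving the tagged particle does not lower $H$. No halving or deletion raises $Q$. Hence $\tilde H_j-H_j\le(Cp_l/p_j)^2(Q_{j-1}-Q_j)$. Also $\tilde H_l\le Q_{l-1}$. Summation by parts and (19) yield
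$$\mathbb E^*\{M^2\}\le C^2p_l^2\,\mathbb E^*\Big\{Q_0+\sum_{j=1}^l\frac{Q_{j-1}}{p_{j-1}^2}(\gamma_j^{-2}-1)\Big\}\le2\,(1.2\,p_l)^2\eta.$$
Since $\sqrt\eta\le0.1$, the norm of (20) is at most $(1.2\sqrt2+0.24)\,p_l\sqrt\eta\le2p_l\sqrt\eta$. This proves (18).

*Step 3: the tagged weight.* Let $w^{\max}$ be the largest weight after splitting at level $k$. Each $w_k^i$ has the form $2^j\omega_{r(i)}$ and, by (6), lies in $[w^{\max}/2,w^{\max}]$. Therefore
$$w_k^i\le a_{r(i)}(t)\ \text{ if }t\ge w^{\max},\qquad w_k^i\ge a_{r(i)}(t)\ \text{ if }t<w^{\max}.\tag{21}$$

Put $t_k=p_k/(N\ln2)$ and, for $x>0$,
$$Y(x)\triangleq\frac xN\sum_i\frac{w_k^i}{a_{r(i)}(xt_k)}=\frac{\ln2}{p_k}\sum_r\frac{xt_k}{a_r(xt_k)}Z_k^r.$$
By (21),
$$w^{\max}>xt_k\ \Rightarrow\ Y(x)\ge x,\qquad w^{\max}\le xt_k\ \Rightarrow\ Y(x)\le x.\tag{22}$$

The coefficients $xt_k/a_r(xt_k)$ lie in $[1,2)$. Moreover $N\ge100$ and $1/N\le\eta\le\sqrt\eta/10$. So (18) and Proposition 4 give
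$$\|Y(x)-1\|\le4\ln2\,\sqrt\eta+e^{2/N}-1\le3\sqrt\eta\triangleq\delta.$$

By (22) and Chebyshev's inequality, $P^*(w^{\max}>xt_k)\le\delta^2/(x-1)^2$ for $x>1$. Likewise $P^*(w^{\max}\le xt_k)\le\delta^2/(1-x)^2$ for $x<1$.

Let $\Xi$ be an independent variable with $P(\Xi>y)=y^{-2}$ for $y\ge1$, so that $\mathbb E\{\Xi\}=2$. Under $P^*$, the ratio $w^{\max}/t_k$ lies stochastically between $1-\delta\Xi$ and $1+\delta\Xi$. By (21), $w_k^*$ lies between the left limit and the value of $a_I$ at $w^{\max}$. The function $a_I$ is nondecreasing with countably many jumps, and $\Xi$ has a density. Hence
$$\mathbb E^*\{a_I(t_k(1-\delta\Xi))\}\le\mathbb E^*\{w_k^*\}\le\mathbb E^*\{a_I(t_k(1+\delta\Xi))\}.$$

Now average over $I$, which is independent of the tagged trajectory. Proposition 4 and the identity $t_k/(2\ln2)=\kappa p_k/N$ give
$$e^{-2/N}(1-6\sqrt\eta)\le\frac N{\kappa p_k}\,\mathbb E\{w_k^*\mid\xi_1^*,\dots,\xi_k^*\}\le e^{2/N}(1+6\sqrt\eta).$$
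Both bounds are within $7\sqrt\eta$ of 1. Substitution in (17) and comparison with (1) prove (8).

*Step 4: asymptotic normality.* Reveal the mutations one particle at a time. Then $\sqrt N(\bar\gamma-\gamma)$ is a sum of martingale differences, each bounded by $2/\sqrt N$. Their conditional variances add up to $N\sum_k\sum_i(w_k^i)^2v_{k+1}(\xi_k^i)$. By the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1), it suffices to show that this sum tends in probability to the constant $\kappa\sigma_*^2$.

By Proposition 3(a), for bounded $f$ and uniformly bounded constants $c_r$,
$$\sum_rc_r\big(Z_k^r(f)-\omega_r\mathbb E\{f(\xi_k)\}\big)\to0\quad\text{in }L^2.\tag{23}$$
Thus $Z_k\to p_k$ and $Y(x)\to1$ in probability. By (22), $w^{\max}/t_k\to1$ in probability.

Fix $0<x_1<1<x_2$. By (21), with probability tending to 1, $N\sum_i(w_k^i)^2v_{k+1}(\xi_k^i)$ lies between the two sums
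$$\sum_rNa_r(x_jt_k)\,Z_k^r(v_{k+1}),\qquad j=1,2.$$
By (23) and Proposition 4, these tend to $x_j\kappa p_k\mathbb E\{v_{k+1}(\xi_k)\}$. Let $x_1,x_2\to1$ and sum over $k$. **Q.E.D.**

### Proof of Proposition 5

Let $Y_k$ be the probability that some step is marked, given $U_1,\dots,U_k$. Then $h_k(\xi_k)=1_{\{U_0\le p\}}Y_k$ for $k\ge1$. We have $Y_0\le\sum_s\alpha_s$ and $|Y_k-Y_{k-1}|\le|1_{\{U_k\le\alpha_k\}}-\alpha_k|$. Hence $v_1(\xi_0)\le p(\alpha_1+Y_0^2)$, and $\mathbb E\{v_k(\xi_{k-1})\}\le p\alpha_k$ for $k\ge2$. This proves (9).

In a blind IPS, the genealogy up to the start of cycle $s$ is determined by the seed and by the indicators $1_{\{U_0\le q^j\}}$, $j<s$, of the roots. Given these, the value $U_0$ of any particle in cycle $s$ is uniform on $(0,q^{s-1})$. The particle can give rise to a block of $\mathcal P_s$ only if $U_0\le q^{m-1}$, which has conditional probability $q^{m-s}$. Thus $\mathbb E\{|\mathcal P_s|\}\le n_s$.

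Now condition on the seed and on all values $U_0$. This fixes the partitions and the weights. For $F\in\mathcal P_s$, let $\chi_{s,F}$ indicate that step $s$ of the common ancestor of $F$ is marked. These are independent Bernoulli$(\alpha_s)$ variables.

A particle in $F$ fails in cycle $m$ with probability 0 if $\chi_{s,F}=1$, and with probability $c_\alpha/(1-\alpha_s)$ otherwise. Particles outside $F$ are unaffected by $\chi_{s,F}$. So the conditional covariance of $\bar\gamma$ and $\chi_{s,F}$ is $\alpha_sc_\alpha W(F)$. By Bessel's inequality, the conditional variance of $\bar\gamma$ is at least
$$\sum_s\sum_{F\in\mathcal P_s}\frac{\alpha_sc_\alpha^2W(F)^2}{1-\alpha_s}.$$
Taking expectations gives (10). **Q.E.D.**

### Proof of Proposition 6

We first show that $\phi(z)=z\ln^2z/(z-1)$ is concave for $z>1$. With $x=\ln z$ and $b=1/(1-e^{-x})$, differentiation gives
$$z^2\phi''(z)=2b\,(1-xb)\,\big(1-x(b-1)\big).$$
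This is negative, because $xb>1$ and $x(b-1)=x/(e^x-1)<1$.

Since $\phi(2)=2\ln^22$ and $\phi'(2)=(2-\mu)\ln^22$, the tangent at $z=2$ gives $\phi(z)/\ln^22\le2+(2-\mu)(z-2)$. Equivalently,
$$2\Big(1-\frac1z\Big)-\frac{(\log_2z)^2}{z-1}\ge\mu\Big(1-\frac2z\Big)\qquad(z>1).\tag{24}$$

Let $\rho$ be the left-hand side of (12), which we may assume finite. For $\lambda>0$ put $u_s=\lambda Nq^{m-s}$ for $1\le s\le m+1$, and
$$g=\frac{2\sqrt q\,\log_2(1/q)}{1-q},\qquad\Lambda=\sum_{s=1}^m\sum_{F\in\mathcal P_s}\Big[u_sw(F)^2+\frac2{u_s}-g\,w(F)\Big].$$
The hypotheses give
$$\mathbb E\{\Lambda\}\le m(\lambda\rho+2/\lambda-g).\tag{25}$$

A set $F$ that occurs as a block does so for consecutive indices $s_0\le s\le s_1$. Put $\ell=s_1-s_0+1$ and $z=q^{-\ell}$. Over these indices,
$$\sum u_s=\frac{u_{s_0}q(z-1)}{1-q},\qquad\sum\frac1{u_s}=\frac{1-1/z}{u_{s_0}(1-q)}.$$
Minimize over the real number $w(F)$ and apply (24). The total contribution of $F$ to $\Lambda$ is at least
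$$\frac1{u_{s_0}(1-q)}\Big[2\Big(1-\frac1z\Big)-\frac{(\log_2z)^2}{z-1}\Big]\ge\frac\mu{1-q}\Big(\frac1{u_{s_0}}-\frac2{u_{s_1+1}}\Big).$$

If $s_1<m$, then $F$ is the union of at least two blocks that first occur at index $s_1+1$. Their positive terms cover the negative term of $F$. Only the negative terms of the blocks of $\mathcal P_m$ remain, so
$$\mathbb E\{\Lambda\}\ge-\frac{2\mu\,\mathbb E\{|\mathcal P_m|\}}{(1-q)u_{m+1}}\ge-\frac{2\mu q}{\lambda(1-q)}.$$

Together with (25), this gives, for every $\lambda>0$,
$$\lambda\rho+\frac2\lambda\Big(1+\frac{\mu q}{m(1-q)}\Big)\ge g.$$
Minimize over $\lambda$ and use $g^2/8=\kappa\,q\ln^2q/(1-q)^2$ to obtain (12). **Q.E.D.**
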